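# Counting the Attractors of the Mixed Newton Method in Complex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many points can attract the Mixed Newton Method, and whether the extension of a real problem to complex space reduces their number. A real least squares problem with residuals of degree $d$ in $n$ variables has $O(d^n)$ nondegenerate minima. We show that in complex space the maximal number has order $d^{2n}$ as soon as there are $n+1$ residuals. This order is reached by extensions of strongly convex real problems with an exact solution, even under the penalty designed to suppress complex minima. With this penalty and $n\ge2$, a single convex residual can produce order $d^{n+1}$ minima. We also extend Bézout's inequality from zeros to local minima. It implies that only $O(d^n)$ minima are protected by a barrier of fixed relative height.

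## 1 Introduction

In this paper, we count the attracting fixed points of the mixed Newton method (MNM) of Bakhurin et al. [1] and of its regularized version (RMNM) due to Yudin et al. [2]. We first recall the setting.

Given holomorphic residuals $g=(g_0,\dots,g_{m-1})$ on $\mathbb C^n$, both methods minimize $f=\sum_j|g_j|^2$ by the iteration

$$z^{k+1}=z^k-\left(\frac{\partial^2f(z^k)}{\partial\bar z\partial z}+P\right)^{-1}\frac{\partial f(z^k)}{\partial\bar z},\tag{1}$$

with $P=0$ for the MNM and $P\succ0$ for the RMNM. Their local behavior is known [1, 2].

**Theorem 1.** *Let $\hat z$ be a critical point of $f$ at which the real Hessian and the matrix in (1) are invertible. Then the linearization of (1) at $\hat z$ is strictly stable if $\hat z$ is a local minimum, and has a repulsive direction otherwise.*

Accordingly, we call a critical point with positive definite real Hessian an *attractor*. The attractors do not depend on $P$.

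To solve a real problem, Yudin et al. extend it to $\mathbb C^n$ and apply the MNM to

$$f_\gamma(z)=\sum_{j=0}^{m-1}|g_j(z)|^2+2\gamma^2\sum_{l=1}^n\cosh(2\operatorname{Im}z_l).\tag{2}$$

The penalty is itself a sum of squared moduli, and it is meant to keep the minima real. They use (2) with one polynomial residual, and they train networks with many residuals and no penalty. In the polynomial experiments they observe a preference for the global minimum, which they attribute to real local minima becoming saddle points in $\mathbb C^n$.

This raises the opposite question: *how many minima can the extension create?* If the residuals are real polynomials of degree at most $d$, then by Bézout's theorem $f|_{\mathbb R^n}$ has at most $(2d-1)^n$ nondegenerate critical points. On $\mathbb C^n$ the same argument gives $(2d-1)^{2n}$. One may expect this to be a gross overestimate, since $f$ is plurisubharmonic and $g$ has at most $d^n$ isolated zeros. For instance, the number of attractors of $|z|^2+\operatorname{Re}h(z)$ on $\mathbb C$ is at most linear in the degree of the polynomial $h$, by the argument of Khavinson and Świątek [3].

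We show that the order $d^{2n}$ is nevertheless correct (Theorem 2). It is attained by extensions of convex problems, for any prescribed $\gamma$ (Theorem 3). The single-residual objective of [2] can also have more attractors than any real polynomial of the same degree has nondegenerate critical points (Theorem 4). On the positive side, the number of deep minima of $f$ keeps the order $d^n$ (Theorem 5).

Univariate examples with two to four minima were given in [1]. Critical points of $f$ are closely related to those of the Hermitian distance to a complex variety, studied by Furchì [4] and Ken [5]. We know of no earlier example with more than $O(d^n)$ minima. Quadratic counts are known for zeros of polynomials in $z$ and $\bar z$, see [6] and the recent paper [7]. From Wilmshurst [6] we borrow the device of intersecting two pencils of lines. The idea of counting only features of a given depth comes from the coarse Bézout theorems of Buhovsky et al. [8, 9]. The analytic input of Theorem 5 is the area bound of Brendle and Hung [10], obtained earlier for area-minimizing surfaces in [11].

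We shall often use the following standard fact.

**(S)** If $\phi_\varepsilon\to\phi$ in $C^2$ near a nondegenerate minimum $a$ of $\phi$, then for small $\varepsilon$ the function $\phi_\varepsilon$ has a nondegenerate minimum which tends to $a$.

Nondegenerate minima are also preserved by changes of coordinates, by positive factors and by additive constants.

## 2 Attractors for polynomial residuals

Let $M(n,m,d)$ be the maximal number of attractors of $f$, taken over all $m$-tuples of complex polynomials of degree at most $d$ on $\mathbb C^n$.

Let $J$ be the Jacobian of $g$ and $H$ the real Hessian of $f$. Then $4\|Jv\|^2=H(v,v)+H(iv,iv)$. Hence $J$ is injective at an attractor, which requires $m\ge n$. If $m=n$, then the stationarity condition $J^*g=0$ gives $g=0$. The attractors are then the regular zeros of $g$. There are at most $d^n$ of them, with equality for the residuals $z_l^d-1$.

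Now let $m=n+1$. For $k\ge1$ and $\varepsilon>0$ set $a=e^{i\pi/(4k)}$ and

$$g_l=\varepsilon z_l^k\quad(l=1,\dots,n),\qquad g_0=1-\varepsilon^2S,\qquad S=\frac12\sum_{l=1}^nz_l^{2k}-\varepsilon\sum_{l=1}^n(z_l-a)^{2k}.\tag{3}$$

Since $|w|^2-\operatorname{Re}w^2=2(\operatorname{Im}w)^2$, we have

$$\frac{f-1}{2\varepsilon^3}=\frac1\varepsilon\sum_{l=1}^n(\operatorname{Im}z_l^k)^2+\sum_{l=1}^n\operatorname{Re}(z_l-a)^{2k}+\frac\varepsilon2|S|^2.\tag{4}$$

The first sum confines each $z_l$ to one of the $k$ lines $\omega\mathbb R$, where $\omega=e^{i\pi j/k}$ and $0\le j<k$. We show that the second sum has $k$ minima along each line.

Fix $\omega$ and put $b=a\bar\omega$. As $\omega^{2k}=1$, we get

$$h_\omega(t):=\operatorname{Re}(t\omega-a)^{2k}=\operatorname{Re}(t-b)^{2k},\qquad t\in\mathbb R.$$

From $b^{2k}=i$ it follows that $b$ is not real. Hence $\arg(t-b)$ runs monotonically through an interval of length $\pi$, and the monic polynomial $h_\omega$ has $2k$ simple real zeros. By Rolle's theorem it has $k$ nondegenerate minima. None of them is at $t=0$, because

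$$h_\omega'(0)=-2k\operatorname{Re}(i\bar b)=-2k\operatorname{Im}b\neq0.$$

For each $l$ choose a line $\omega_l\mathbb R$ and a minimum $t_l^*$ of $h_{\omega_l}$. Introduce real coordinates $(t,v)$ near $(t^*,0)$ by $z_l=t_l\omega_le^{i\sqrt\varepsilon v_l}$. Then $(\operatorname{Im}z_l^k)^2=t_l^{2k}\sin^2(k\sqrt\varepsilon v_l)$. As $\varepsilon\to0$, the right-hand side of (4) converges in $C^2$ to

$$\sum_{l=1}^n\left(k^2t_l^{2k}v_l^2+h_{\omega_l}(t_l)\right),$$

which has a nondegenerate minimum at $(t^*,0)$. By (S), $f$ has an attractor tending to the point $(t_l^*\omega_l)_{l=1}^n$, with value $1+O(\varepsilon^3)$.

These limit points are distinct, and there are $k^{2n}$ of them. The residuals have degree at most $2k$, and further zero residuals may be appended. Together with the Bézout bound on nondegenerate critical points, this proves the following.

**Theorem 2.** *Let $n\ge1$ and $d\ge2$. Then $M(n,m,d)=0$ for $m<n$, $M(n,n,d)=d^n$, and*

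$$\lfloor d/2\rfloor^{2n}\le M(n,m,d)\le(2d-1)^{2n}\qquad\text{for all } m\ge n+1.$$

By (S), the lower bound holds on a nonempty open set of coefficients.

## 3 Extension of convex real problems

In this section, we show that the attractors just constructed can be hidden in a real problem which has no spurious minimum at all. We place a small copy of the complex problem near a non-real point, and then add a convex term which is negligible there.

Set $p=(i,0,\dots,0)$ and $q(z)=1+\sum_lz_l^2$, so that $q(p)=0$. Let $G$ be a complex polynomial of degree at most $D$, and let $\sharp$ denote conjugation of the coefficients. For $0<\rho\le1$ define

$$G_\rho(z)=\rho^DG\left(\frac{z-p}\rho\right),\qquad\chi(z)=-z_1^2\left(\frac{z_1+i}{2i}\right)^{D+1},\qquad R_\rho[G]=\chi G_\rho+\chi^\sharp G_\rho^\sharp.$$

The polynomial $R_\rho[G]$ is real, is divisible by $z_1^2$, and has degree at most $2D+3$. Its coefficients are bounded uniformly in $\rho$. Moreover, $\chi(p)=1$, while $\chi^\sharp$ and $q^{D+1}$ vanish at $p$ to order $D+1$. Hence, uniformly for $u$ in compact sets,

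$$\rho^{-D}R_\rho[G](p+\rho u)=G(u)+O(\rho),\qquad\rho^{-D}q(p+\rho u)^{D+1}=O(\rho).\tag{5}$$

Next, let $r\ge1$ be an integer. On $\mathbb R^n$ the Hessian of $\|x\|^2q^r$ is at least $2q^rI$, because $s\mapsto s(1+s)^r$ is convex for $s\ge0$ with derivative at least $(1+s)^r$. The Hessian of a polynomial of degree at most $2r+2$ has norm $O(q^r)$. This gives the following property.

**(C)** If $Q$ ranges over a bounded set of real polynomials of degree at most $2r+2$, then $\Lambda\|x\|^2q^r+Q$ is strongly convex on $\mathbb R^n$ for all $\Lambda$ above a common threshold.

Let $G_0,\dots,G_n$ be the polynomials (3), with $\varepsilon$ fixed so that they have the $k^{2n}$ attractors found above. Put $D=2k$ and

$$g_0=\rho^{-D}R_\rho[G_0],\qquad g_l=\rho^{-D}\left(R_\rho[G_l]+\Lambda z_lq^{D+1}\right),\quad l=1,\dots,n.$$

These are real polynomials of degree at most $4k+3$, and they vanish at the origin. On $\mathbb R^n$ we have

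$$\frac{\rho^{2D}}\Lambda\sum_jg_j^2=\Lambda\|x\|^2q^{2D+2}+2\sum_{l=1}^nx_lq^{D+1}R_\rho[G_l]+\frac1\Lambda\sum_{j=0}^nR_\rho[G_j]^2.$$

The last two sums have degree at most $4D+6$, and their coefficients are bounded for $\Lambda\ge1$ and $\rho\le1$. By (C) with $r=2D+2$, we can fix $\Lambda$ so that $\sum_jg_j^2$ is strongly convex for every $\rho$.

Now let $\rho\to0$. By (5) and Cauchy's estimates,

$$f_\gamma(p+\rho u)\to\sum_j|G_j(u)|^2+2\gamma^2(\cosh2+n-1)$$

in $C^2$ on compact sets. By (S), $f_\gamma$ has $k^{2n}$ attractors near $p$. They are not real, and their values exceed the global minimum $f_\gamma(0)=2n\gamma^2$. We have thus established the next statement.

**Theorem 3.** *Let $n\ge1$, $d\ge7$ and $\gamma\ge0$. There exist real polynomials $g_0,\dots,g_n$ of degree at most $d$, vanishing at the origin, such that $\sum_jg_j^2$ is strongly convex on $\mathbb R^n$, while $f_\gamma$ has at least $\lfloor(d-3)/4\rfloor^{2n}$ attractors which are neither real nor global minima.*

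## 4 Penalized problem with a single residual

We now turn to the objective (2) with $m=1$, $\gamma>0$ and $n\ge2$. Without the penalty this problem has no attractors, by Theorem 2.

Write $z=(z_1,z')$. We call $a=(a_1,a')\in\mathbb C\times\mathbb R^{n-1}$ a *dip* of a polynomial $G$ if

- $G(a)=0$ and $\partial G(a)/\partial z_1\ne0$;
- for the local solution $z_1=\zeta(z')$ of $G=0$, the restriction of $\operatorname{Im}\zeta$ to $\mathbb R^{n-1}$ has a nondegenerate minimum at $a'$.

By the implicit function theorem and (S), dips persist under locally uniform convergence of $G$. We shall construct many dips and then turn them into attractors. The starting point is the following lemma, which is proven in the Appendix.

**Lemma 1.** *For all sufficiently large $k$ there are a polynomial $\Pi$ on $\mathbb C$ of degree at most $110k$ and $k^2$ distinct points $\alpha$ with the following properties. We have $\Pi(\alpha)\in\mathbb R$ and $\Pi'(\alpha)\ne0$. If $\xi$ is the inverse of $\Pi$ near $\alpha$, then $\operatorname{Im}\xi|_{\mathbb R}$ has a nondegenerate minimum at $\Pi(\alpha)$.*

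Let $T$ be the Chebyshev polynomial of degree $2k$, and choose $K>\max_\alpha|\Pi(\alpha)|$. Set $W=\sum_{l=3}^nT(z_l)$, with $W=0$ if $n=2$. For small $\beta>0$ consider

$$G(z)=\Pi(z_1)-KT(z_2)-i\beta\,\Pi'(z_1)W(z_3,\dots,z_n),\qquad\deg G\le D:=112k.$$

For each $\alpha$ the equation $KT(b)=\Pi(\alpha)$ has $2k$ simple real solutions $b$. Near $(z_1,z_2)=(\alpha,b)$, implicit differentiation in $\beta$ shows that $G=0$ is solved by

$$\zeta=\xi(KT(z_2))+i\beta W+O(\beta^2).$$

Restrict to real $z'$ and substitute $z_2=b+\sqrt\beta\,v$. Then $\beta^{-1}(\operatorname{Im}\zeta-\operatorname{Im}\alpha)$ converges in $C^2$, on compact sets, to $cv^2+W$ with some $c>0$. Since $T$ has $k$ nondegenerate minima, this limit has $k^{n-2}$ of them. By (S), for small $\beta$ the polynomial $G$ has at least $k^2\cdot2k\cdot k^{n-2}\ge k^{n+1}$ dips.

We pass to a convex real polynomial as in Section 3. Put

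$$F=R_\rho[G]+\Lambda(q-1)q^{D+1},\qquad\deg F\le224k+4.$$

By (C) with $r=D+1$, we can fix $\Lambda$ so that $F$ is strongly convex on $\mathbb R^n$ for every $\rho$. Since $F$ and its gradient vanish at the origin, $F\ge0$ on $\mathbb R^n$.

By (5) we have $\rho^{-D}F(p+\rho u)\to G(u)$. The map $u\mapsto p+\rho u$ preserves $\mathbb C\times\mathbb R^{n-1}$ and acts on $\operatorname{Im}u_1$ by an increasing affine function. Hence for small $\rho$ the polynomial $F$ has at least $k^{n+1}$ dips $a$, all with $\operatorname{Im}a_1>0$.

Finally, for large $\lambda$ we take the residual

$$g_0(z)=\lambda F(z_1,z'/\lambda).$$

It is again real and strongly convex, with minimum $0$ at the origin. Fix a dip $a$, and let $Z(w,z')$ be the solution of $F(Z,z')=w$ with $Z(0,a')=a_1$. Near $(0,a',0)$ use the coordinates $(w,x',y')\in\mathbb C\times\mathbb R^{n-1}\times\mathbb R^{n-1}$ given by

$$z_1=Z(w/\lambda,\;x'+iy'/\lambda),\qquad z'=\lambda x'+iy'.$$

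In these coordinates $g_0=w$. As $\lambda\to\infty$, the function $f_\gamma$ converges in $C^2$ to

$$|w|^2+2\gamma^2\cosh\big(2\operatorname{Im}Z(0,x')\big)+2\gamma^2\sum_{l=2}^n\cosh(2y_l).$$

Since $a$ is a dip and $\operatorname{Im}a_1>0$, the limit has a nondegenerate minimum at $(0,a',0)$. By (S), $f_\gamma$ has a non-real attractor for which $(z_1,z'/\lambda)\to a$. Different dips therefore give different attractors. Choosing $k=\lfloor(d-4)/224\rfloor$ yields the following result.

**Theorem 4.** *There is an absolute constant $d_0$ such that the following holds for all $n\ge2$, $d\ge d_0$ and $\gamma>0$. There exists a real polynomial $g_0$ of degree at most $d$, strongly convex on $\mathbb R^n$ with minimum $g_0(0)=0$, such that*

$$|g_0(z)|^2+2\gamma^2\sum_{l=1}^n\cosh(2\operatorname{Im}z_l)$$

*has at least $(d/300)^{n+1}$ non-real attractors. Its only global minimum is the origin.*

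In comparison, a real polynomial of degree $d$ has at most $(d-1)^n$ nondegenerate critical points on $\mathbb R^n$.

## 5 Bézout inequality for deep minima

The attractors of (3) lie in shallow wells. In this section, we show that this is unavoidable for the unpenalized objective $f$. We need the following result [10, Theorem 2].

*Let $\Sigma$ be a compact $s$-dimensional minimal submanifold of a Euclidean ball of radius $r$ centered at $0$. Suppose that $\partial\Sigma$ lies in the boundary sphere and that $\Sigma$ passes through the point $y$. Then $\operatorname{vol}\Sigma\ge\operatorname{vol}(B^s)\,(r^2-\|y\|^2)^{s/2}$, where $B^s$ is the unit ball in $\mathbb R^s$.*

Let the residuals have degree at most $d\ge1$. Let $U_1,\dots,U_N$ be pairwise disjoint sets, where $U_\nu$ is a connected component of $\{f<t_\nu\}$, and let $a_\nu\in U_\nu$. The levels $t_\nu$ may differ.

For small $\eta>0$ put

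$$\hat g=(g,\eta z,\eta),\qquad\hat f=\|\hat g\|^2>f.$$

Then $\hat g$ is a proper holomorphic embedding which omits $0$. Choose regular values $s_\nu$ of $\hat f$ with $\hat f(a_\nu)<s_\nu<t_\nu$. Let $V_\nu$ be the component of $\{\hat f<s_\nu\}$ containing $a_\nu$. It is a bounded domain with smooth boundary, and $V_\nu\subset U_\nu$.

Write $dd^c=\frac i{2\pi}\partial\bar\partial$ and consider the nonnegative measure $\mu=(dd^c\log\hat f)^n$. It is the pull-back of the $n$-th power of the Fubini–Study form under the projectivization of $\hat g$. By Crofton's formula, its total mass is the number of solutions of $n$ generic linear combinations of the components of $\hat g$. By Bézout's theorem,

$$\mu(\mathbb C^n)\le d^n.\tag{6}$$

On $\partial V_\nu$ the function $\hat f$ equals $s_\nu$. Hence $d^c\log\hat f$ and $dd^c\log\hat f$ restrict there to $s_\nu^{-1}d^c\hat f$ and $s_\nu^{-1}dd^c\hat f$, respectively. Two applications of Stokes' theorem give

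$$\mu(V_\nu)=s_\nu^{-n}\int_{V_\nu}(dd^c\hat f)^n=\frac{n!}{\pi^ns_\nu^n}\operatorname{vol}\hat g(V_\nu).$$

The set $\hat g(\overline{V_\nu})$ is a complex submanifold with boundary, and is therefore minimal. It has real dimension $2n$, it contains $\hat g(a_\nu)$, and its boundary lies in the sphere of radius $\sqrt{s_\nu}$. Since $\operatorname{vol}(B^{2n})=\pi^n/n!$, the area bound gives

$$\mu(V_\nu)\ge\big(1-\hat f(a_\nu)/s_\nu\big)^n.$$

We sum over the disjoint sets $V_\nu$ and use (6). Letting $s_\nu\to t_\nu$ and then $\eta\to0$, we arrive at

$$\sum_{\nu=1}^N\left(1-\frac{f(a_\nu)}{t_\nu}\right)^n\le d^n.\tag{7}$$

Let us restate (7) in terms of barriers. For $\kappa>1$, call a point $a$ with $f(a)>0$ a *$\kappa$-deep minimum* if $a$ is the unique minimizer of $f$ on the component $U_a$ of $\{f<\kappa f(a)\}$ containing it. In other words, the objective must grow by the factor $\kappa$ along every path from $a$ to another point that is at least as good.

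The sets $U_a$ of different $\kappa$-deep minima are disjoint. Indeed, if $U_a$ meets $U_b$ and $f(a)\le f(b)$, then $a\in U_a\subset U_b$, which forces $a=b$.

For small $t$, the components of $\{f<t\}$ around different isolated zeros of $g$ are disjoint as well. None of them meets a set $U_a$, since $U_a$ would then contain a zero. Applying (7) to any finite collection of these sets, we arrive at the following theorem.

**Theorem 5.** *Let $g$ consist of any number of polynomials of degree at most $d\ge1$ on $\mathbb C^n$. Then (7) holds for every family of pairwise disjoint sublevel components. In particular, if $g$ has $N_0$ isolated zeros and $f$ has $N_\kappa$ minima that are $\kappa$-deep, then*

$$N_0+\left(1-\frac1\kappa\right)^nN_\kappa\le d^n.$$

Thus at most $(2d)^n$ minima are $2$-deep. Every strict local minimum with positive value is $\kappa$-deep for $\kappa$ close to $1$. Hence a system with $d^n$ isolated solutions has no other strict local minimum. By Theorem 2, any bound of the form $N_\kappa\le C(n,\kappa)\,d^n$ must have $C(n,\kappa)\to\infty$ as $\kappa\to1$.

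## 6 Examples

**Example 1.** Take $n=1$ and $k=3$ in (3), so that

$$f(z)=\varepsilon^2|z|^6+\left|1-\tfrac12\varepsilon^2z^6+\varepsilon^3(z-e^{i\pi/12})^6\right|^2.$$

For small $\varepsilon$ this function has nine attractors which tend, as $\varepsilon\to0$, to the points

$$\omega\,(\operatorname{Re}b+s\operatorname{Im}b),\qquad\omega\in\{1,e^{i\pi/3},e^{2i\pi/3}\},\quad b=e^{i\pi/12}\bar\omega,\quad s\in\{0,\pm\cot(\pi/10)\}.$$

A sum of squares of real sextics has at most six strict local minima on $\mathbb R$. For $k=4$, the $16^n$ attractors of (3) exceed the real bound $15^n$ in every dimension.

**Example 2.** Consider $f=\varepsilon^2+\sum_l|z_l^d-1|^2$. The set $\{f<1+\varepsilon^2\}$ has $d^n$ components, each containing a single minimum with value $\varepsilon^2$. These minima are $\kappa$-deep for all $\kappa\le1+\varepsilon^{-2}$, and the left-hand side of (7) equals $d^n(1+\varepsilon^2)^{-n}$. Hence the constant in (7) is sharp, and the maximal number of $\kappa$-deep minima has order $d^n$ for each fixed $\kappa$.

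**Remark 1.** For real residuals, the MNM applied to (2) stays in $\mathbb R^n$ when started there. The attractors in Theorems 3 and 4 therefore concern complex starting points, which are also used in [2]. Our results do not contradict the experiments reported there, and they give no estimate for the size of the basins.

## 7 Conclusions

In this work we determined the order of the maximal number of attractors of the mixed Newton method for polynomial residuals. It jumps from $d^n$ to $d^{2n}$ when the number of residuals passes from $n$ to $n+1$. In the worst case the extension to complex space therefore squares the number of minima. No penalty weight fixed in advance prevents this, even for convex real problems with an exact solution.

For the unpenalized objective, the additional minima are necessarily shallow. Weighted by their relative depth, the local minima obey the same bound $d^n$ as the zeros.

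Some questions remain open. The bounds in Theorem 2 differ by a factor exponential in $n$. For the penalized objective we have proven lower bounds only, and the case $m=n=1$ is not covered. We also do not know the optimal dependence on $\kappa$ in Theorem 5 as $\kappa\to1$.

## A Appendix

### A.1 Proof of Lemma 1

The function $e^z$ is real on the horizontal lines $\operatorname{Im}z=\pi j$. We perturb it so that $k$ of these lines oscillate $k$ times each, and then truncate the Taylor series. All constants in the $O(\cdot)$ terms below are absolute.

Put $R=10k$, $\eta=e^{-3R}$ and $E(z)=e^z(1+\eta\cos z)$. Let $\Pi$ be the Taylor polynomial of $E$ at $0$ of degree $11R=110k$. Since $|E(z)|\le2e^{2|z|}$, Cauchy's estimates on the circle $|z|=eR$ give

$$|\Pi(z)-E(z)|\le2e^{2eR}\sum_{j>11R}e^{-j}=O(e^{-5R}),\qquad|z|\le R.$$

On this disc $|e^{-z}|\le e^R$, while $|\eta\cos z|$ and $|\eta\sin z|$ are at most $e^{-2R}$. Hence for large $k$ we can write $\Pi=e^\psi$ there, with $\psi$ holomorphic and

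$$\psi(z)=z+\eta\cos z+O(e^{-4R}).$$

Let $|\tau|<R-1$. By Rouché's theorem, the equation $\psi(z)=\tau$ has exactly one solution $z=\sigma(\tau)$ in the disc $|z-\tau|<1$. It is simple, so $\sigma$ is holomorphic. We first get $\sigma(\tau)=\tau+O(e^{-2R})$. Substituting this back gives

$$\sigma(\tau)=\tau-\eta\cos\tau+O(e^{-4R}).$$

By Cauchy's estimates, the first two derivatives of the error term are also $O(e^{-4R})$ for $|\tau|<R-2$.

Take $\tau=s+i\pi j$ with $0\le s\le2\pi k$ and $j\in\{1,\dots,k\}$. Then $|\tau|\le\sqrt5\,\pi k<R-2$. Since $\operatorname{Im}\cos\tau=-\sin s\,\sinh(\pi j)$ and $\eta\sinh(\pi j)\ge e^{-3R}$, we obtain

$$\frac{\operatorname{Im}\sigma(s+i\pi j)-\pi j}{\eta\sinh(\pi j)}=\sin s+O(e^{-R})$$

in $C^2[0,2\pi k]$. For large $k$, the left-hand side therefore has a nondegenerate minimum near each of the $k$ minima of $\sin s$, and this holds for every $j$.

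Let $\alpha=\sigma(\tau)$ for the resulting $k^2$ values of $\tau$. These points are distinct, because $\psi\circ\sigma$ is the identity. From $\Pi(\sigma(\tau))=e^\tau$ we get $\Pi'(\alpha)\ne0$ and $\Pi(\alpha)\in\mathbb R$. The local inverse of $\Pi$ satisfies

$$\xi\big((-1)^je^s\big)=\sigma(s+i\pi j).$$

As $s\mapsto(-1)^je^s$ is a local diffeomorphism of $\mathbb R$, the function $\operatorname{Im}\xi|_{\mathbb R}$ has a nondegenerate minimum at $\Pi(\alpha)$. ∎
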